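# Reasoning with Justifiable Exceptions in a Fixed Contextual Hierarchy: A Trichotomy for a Fragment of $\mathcal{SROIQ}$-RL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bozzato, Serafini and Eiter showed that entailment in contextual hierarchies with profile-based preference is $\Theta^p_2$-complete in data complexity. We classify the individual schemas of a fragment of their language. The fragment omits nominals, role chains, number restrictions, role disjointness and irreflexivity, and its defeasible axioms are Horn inclusions over concept names. Reasoning is over named individuals, and the data may assert any literal locally in any context. For each schema, entailment of assertions is either in P or $\Theta^p_2$-complete. The hard case is the one in which preferred models can express a parity constraint. Entailment of fixed conjunctive queries is in P, coNP-complete or $\Theta^p_2$-complete at worst, and it is decidable which case a schema falls into.

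## 1 Introduction

In a simple Contextualized Knowledge Repository (sCKR), a context inherits defeasible axioms from the contexts above it and may override them on exceptional individuals [7,8]. Profile-based preference counts the exceptions at each level of the hierarchy and minimizes these numbers lexicographically. Bozzato, Serafini and Eiter translate this semantics into datalog with weak constraints. They also show that its data complexity is complete for $\Theta^p_2=\Delta^p_2[O(\log n)]$ [8,9].

Their lower bound uses one specially built repository. An application has its own *schema*, that is, its own hierarchy and axioms, and only the assertions change. Which schemas are tractable, and which need the weak constraints?

We answer both questions for the normal form schemas of Table 1, with reasoning over named individuals and with local assertions as data (Theorem 1 and Corollary 1). A single obstruction governs the answer.

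- If the preferred models of some data set express a parity constraint on three individuals, then entailment of one fixed atom is $\Theta^p_2$-complete.
- Otherwise, linear programming computes the optimal profile, and entailment of assertions is in P.

The second case splits once more for conjunctive queries (CQs), and all three cases can be recognized effectively. The entailment results also hold for assertions that are inherited as in [9], provided that queries and *eval* expressions are confined to the most specific contexts (Corollary 2).

**Earlier work.** Later work on sCKRs extends the hierarchies and their encodings [6]. For the related cost-based semantics, [3,5] give complexity bounds for whole description logics. The classification of individual ontologies, and its link to constraint satisfaction, come from work on classical entailment [4,14].

Two results are closest to ours. Creignou, Olive and Schmidt [10] prove a P/$\Theta^p_2$ dichotomy for cardinality-minimal models of Boolean constraint languages, where all variables are counted at one level. Thapper and Živný [18] characterize the valued constraint languages solved by Sherali–Adams relaxations, and show that all others are NP-hard if they express an injective unary cost. From [18] we take the relaxation, the use of operations that preserve optimal solutions, and the idea of closing the support of a fractional solution under them.

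Classifications for rational costs [12,18] do not settle our question. They concern optimization rather than entailment, and fixed weights cannot stand in for levels: Example 1 gives a tractable hierarchy that becomes hard under every positive weighting. Our main step is Lemma 4. At the first level where parity appears, it produces a penalty that is visible at that level and at no more significant one. This suffices to count, and hence to reach $\Theta^p_2$.

## 2 Schemas: syntax and semantics

A *schema* $\mathfrak S$ consists of:

- a finite set of contexts with a strict partial order $\prec$, where $\mathsf c\prec\mathsf c'$ means that $\mathsf c$ is more specific;
- a *level* in $\{1,\dots,k\}$ for each context;
- a finite module of axioms for each context, of the forms in Table 1.

Level 1 is the most significant one. In a ranked hierarchy it is the most specific rank, but our proofs allow any assignment of levels.

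**Table 1.** Axioms of a schema. Here $A,A_i$ are concept names or $\top$, $B$ is a concept name or $\bot$, and $R,S$ are role names.

| Kind | Syntax |
|---|---|
| strict, on one individual | $A_1\sqcap\dots\sqcap A_n\sqsubseteq B$, $\quad\mathit{eval}(A,\mathsf c)\sqsubseteq B$ |
| strict, along a role | $\exists R.A\sqsubseteq B$, $\quad A\sqsubseteq\forall R.B$ |
| strict, on roles | $R\sqsubseteq S$, $\quad\mathrm{Inv}(R,S)$, $\quad\mathit{eval}(R,\mathsf c)\sqsubseteq S$ |
| defeasible | $\mathrm D(A_1\sqcap\dots\sqcap A_n\sqsubseteq B)$ |

A complex premise of a defeasible axiom can be named by strict axioms. Such names then belong to the schema like all others, and the data may use them.

A *data set* $\mathcal A$ is a finite nonempty set of individuals together with a finite set of assertions $\mathsf c{:}A(a)$, $\mathsf c{:}\neg A(a)$, $\mathsf c{:}R(a,b)$ and $\mathsf c{:}\neg R(a,b)$. Names outside the schema are allowed. Assertions are strict and *local*: they constrain only the context $\mathsf c$.

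An interpretation $\mathfrak I$ gives each context $\mathsf c$ a DL interpretation $\mathcal I(\mathsf c)$. Its domain is the set of individuals of $\mathcal A$, as in the named models computed by the translation of [9]. The expression $\mathit{eval}(X,\mathsf c)$ denotes $X^{\mathcal I(\mathsf c)}$. We interpret only the names in the schema, data and query, so $\mathfrak I$ is a finite set of atoms. It is a *model* if it satisfies $\mathcal A$ and every strict axiom of a context $\mathsf c'$ holds in all $\mathsf c\preceq\mathsf c'$.

A *clashing assumption* is a tuple $\langle\mathsf c,\mathsf c',\alpha,a\rangle$, where $\mathsf c\prec\mathsf c'$, the module of $\mathsf c'$ contains $\mathrm D(\alpha)$, and $a$ is an individual. Its level is that of $\mathsf c'$. For $\alpha=A_1\sqcap\dots\sqcap A_n\sqsubseteq B$, it belongs to $\mathit{viol}(\mathfrak I)$ if $\mathcal I(\mathsf c)$ satisfies the clashing set $\{A_1(a),\dots,A_n(a),\neg B(a)\}$.

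A *CAS-model* $\langle\mathfrak I,\chi\rangle$ is a model together with a set $\chi\supseteq\mathit{viol}(\mathfrak I)$ of clashing assumptions. It is *justified* if $\chi\subseteq\mathit{viol}(\mathfrak I')$ for every CAS-model $\langle\mathfrak I',\chi\rangle$. The *profile* of $\chi$ is the vector in $\mathbb N^k$ that counts its members at each level. Vectors are always compared lexicographically. A *CKR-model* is a justified CAS-model whose profile is least among the justified ones.

**Lemma 1.** *The CKR-models are the pairs $\langle\mathfrak I,\mathit{viol}(\mathfrak I)\rangle$ in which $\mathfrak I$ minimizes the profile of $\mathit{viol}(\mathfrak I)$ among all models.*

*Proof.* A justified CAS-model has $\chi=\mathit{viol}(\mathfrak I)$. Suppose $\mathfrak I$ is minimizing and $\langle\mathfrak I',\mathit{viol}(\mathfrak I)\rangle$ is a CAS-model. Then $\mathit{viol}(\mathfrak I')\subseteq\mathit{viol}(\mathfrak I)$, and minimality forces equality. Thus every minimizing model is justified, and the claim follows. ∎

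We therefore identify a CKR-model with its interpretation. An assertion or Boolean CQ is *entailed* if it holds in all CKR-models. By *c-entailment* we mean entailment of a given assertion about the individuals of $\mathcal A$. *Model checking* asks whether a given pair $\langle\mathfrak I,\chi\rangle$ is a CKR-model of a given data set.

The schema is always fixed, and so is the query in CQ entailment. Hardness refers to polynomial-time many-one reductions.

## 3 Reasoning and complexity: the classification

A *flag* is an expression $\mathsf c{:}A$ with $A$ a concept name of $\mathfrak S$. The *type* of an individual in an interpretation is the set of flags true of it.

**Definition 1.** A schema is *meet-closed* if, for every data set, the intersection of two CKR-models is a CKR-model. It *expresses parity* if there are distinct types $b_0,b_1$ and a data set with three individuals whose triples of types in the CKR-models are exactly
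$$\{(b_p,b_q,b_r)\mid p+q+r\text{ is even}\}.$$

**Theorem 1.** *Every schema $\mathfrak S$, with data and semantics as in Section 2, falls into exactly one of the following cases, and it is decidable which.*

1. *$\mathfrak S$ is meet-closed. Then c-entailment, model checking and entailment of every fixed CQ are in P.*
2. *$\mathfrak S$ is not meet-closed and does not express parity. Then c-entailment and model checking are in P. Entailment is in coNP for every fixed CQ, and coNP-complete for some CQ that uses four additional role names.*
3. *$\mathfrak S$ expresses parity. Then c-entailment is $\Theta^p_2$-complete, already for a fixed assertion $\mathsf c{:}A(a)$. Model checking is coNP-complete, and entailment of every fixed CQ is in $\Theta^p_2$.*

The proof is given in Sections 4 and 5. We first show that all three cases occur.

*Example 1.* Take a ranked chain $\mathsf c_0\prec\mathsf c_1\prec\mathsf c_2$ with the strict axioms $\exists R.A\sqsubseteq X$ and $\exists S.A\sqsubseteq Y$ at $\mathsf c_0$. Let
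$$\alpha=\mathrm D(V\sqsubseteq A),\qquad \beta=\mathrm D(X\sqcap Y\sqsubseteq\bot).$$

Put $\alpha$ at $\mathsf c_1$ and $\beta$ at $\mathsf c_2$. An exception to $\alpha$ on $a$ is unavoidable when $V(a)$ is asserted and $A(a)$ is excluded by a negative assertion on $a$ or a predecessor. All other exceptions to $\alpha$ can be avoided together. The models that avoid them are those of a Horn theory, whose least model has the least set of exceptions to $\beta$. So the CKR-models are again those of a Horn theory, and we are in case 1.

Now exchange $\alpha$ and $\beta$. Encode a graph at $\mathsf c_0$ by $V(u)$ for each vertex and $R(e,u),S(e,u')$ for each edge $e=uu'$. In the CKR-models, the vertices in $A$ range over the maximum independent sets.

Take three edges $x_i\bar x_i$ and a clique on the four triples of even parity. Join each triple to the three literals it makes false. The independent sets of size four correspond to the even triples. After all other flags of $x_1,x_2,x_3$ are fixed by assertions, this expresses parity, so we are in case 3.

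Finally, suppose the levels are replaced by weights $p,q>0$ for $\alpha,\beta$. With more than $p/q$ individuals per edge, the optimal models again give the maximum independent sets. Thus every fixed positive weighting makes optimization NP-hard.

*Example 2.* The schema with $\mathrm D(V\sqsubseteq T)$, $\mathrm D(V\sqsubseteq F)$ and $T\sqcap F\sqsubseteq\bot$ in the upper of two contexts is not meet-closed. It has no roles, so the types of different individuals are independent and parity cannot be expressed. This is case 2.

## 4 Translation to weighted instances

### 4.1 Translation correctness

Let $\mathbb T$ be the set of types that satisfy the strict axioms on one individual, in all contexts where these apply. If $\mathbb T$ is empty, there are no models and case 1 holds trivially. We assume $\mathbb T\neq\emptyset$.

For a role $r=\mathsf c{:}R$ of the schema, close the atom $r(x,y)$ under the axioms on roles. Let $E_r\subseteq\mathbb T^2$ consist of the pairs of types for $x,y$ that satisfy the axioms along all the resulting atoms. Since the axioms are Horn, $\mathbb T$ and each $E_r$ are closed under componentwise intersection. Let $\nu(t)\in\mathbb N^k$ be the contribution of an individual of type $t$ to the profile.

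An *instance* $I$ consists of a finite set of variables and:

- *literals*, each requiring a flag to be present in, or absent from, the value of a variable;
- *edges* $r(x,y)$, each requiring the values of $x,y$ to be in $E_r$, where $x=y$ is allowed;
- rational weights $w(x)\geq0$, with $w(x)>0$ whenever $x$ occurs in an edge.

A *solution* $h$ assigns types in $\mathbb T$ to the variables and satisfies the literals and edges. Its *cost* is $\sum_x w(x)\nu(h(x))$. For $0\le j\le k$, its *$j$-cost* consists of the first $j$ entries of the cost. The solutions of least $j$-cost are called *$j$-optimal* and form the set $\mathrm{Opt}_j(I)$. Thus $\mathrm{Opt}_0(I)$ is the set of all solutions, and $\mathrm{Opt}_j(I)\subseteq\mathrm{Opt}_{j-1}(I)$.

A variable of weight zero takes its values independently of all others. Raising its weight to 1 can therefore only shrink $\mathrm{Opt}_j(I)$, and does not make it empty.

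**Lemma 2.**

(i) *Given a data set, one can in polynomial time either detect that it has no model, or construct an instance whose solutions are the type assignments of its models, with cost equal to the profile.*

(ii) *Let $I$ have positive integer weights. In time polynomial in its size and total weight, one can construct a data set $\mathcal A(I)$ with $w(x)$ individuals, called copies, for each variable $x$. A type assignment belongs to a CKR-model of $\mathcal A(I)$ iff every choice of one copy per variable gives a member of $\mathrm{Opt}_k(I)$.*

*Proof.* (i) Close the positive role assertions under the axioms on roles. If a negative assertion contradicts this closure or a positive assertion, there is no model. Otherwise take the individuals as variables of weight 1. For the names of the schema, turn concept assertions into literals and positive role assertions into edges.

The type assignment of a model is a solution. Conversely, a solution together with the role closure and the remaining positive assertions is a model, because no axiom has more than one role atom in its premise.

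(ii) Assert the literals of $x$ on all its copies. For an edge $r(x,y)$ with $x\neq y$, assert $r$ from every copy of $x$ to every copy of $y$. For an edge $r(x,x)$, assert a loop on each copy.

A type assignment belongs to a model iff every choice of copies gives a solution. Its profile is then the average cost of these solutions. This average is at least the optimum of $I$, with equality iff all choices are optimal. Equality is attained by giving all copies of $x$ the type $h(x)$, for a fixed $h\in\mathrm{Opt}_k(I)$. ∎

A *sum* of one or more instances is obtained from their disjoint union by identifying some variables and adding their weights. Each solution of the sum induces solutions of the summands, and its cost is the sum of their costs. The lexicographic order is compatible with addition, so we have:

> (∗) If some solution of a sum is $j$-optimal on every summand, then the $j$-optimal solutions of the sum are exactly the solutions with this property.

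### 4.2 Operations on optimal solutions

A nonempty relation $\rho\subseteq\mathbb T^n$ is *$j$-definable* if
$$\rho=\{(h(x_1),\dots,h(x_n))\mid h\in\mathrm{Opt}_j(G)\}$$
for some instance $G$. We call $G$ a *gadget* with *terminals* $x_1,\dots,x_n$.

Let $\mathcal P_j$ be the set of operations on $\mathbb T$ that, applied componentwise, preserve all $j$-definable relations. It is a clone: it contains the projections and is closed under composition.

A single variable of weight zero defines equality, as well as every nonempty set of types described by literals. In particular all singletons are definable. Hence each $g\in\mathcal P_j$ is *idempotent*, that is, $g(t,\dots,t)=t$.

By (∗), a nonempty relation obtained from $j$-definable ones by conjunction and existential quantification is $j$-definable. The Galois correspondence between relations and operations on a finite set [11] now gives:

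> (∗∗) Every nonempty relation preserved by $\mathcal P_j$ is $j$-definable.

A *weak near-unanimity (WNU) pair* consists of idempotent operations $v,u$ of arities 3 and 4 such that
$$\begin{aligned}
&v(y,x,x)=v(x,y,x)=v(x,x,y)\\
&\quad=u(y,x,x,x)=u(x,y,x,x)=u(x,x,y,x)=u(x,x,x,y).
\end{aligned}$$
The intersections of three and of four types form a WNU pair in $\mathcal P_0$.

We use two known results about a clone $\mathcal P$ of idempotent operations on a finite set $\mathbb T$. The first combines the characterization of WNU pairs in [13] with results on strictly simple idempotent algebras [17,19]. The second is the bounded width theorem [2], in the form given in [1], combined with [13].

**Fact 1.** *If $\mathcal P$ has no WNU pair, then there are a set $U\subseteq\mathbb T$ preserved by $\mathcal P$, a nontrivial abelian group $\Gamma$ and a surjection $d:U\to\Gamma$ with the following property. For each $m$-ary $g\in\mathcal P$ there is a group homomorphism $\hat g:\Gamma^m\to\Gamma$ such that $d(g(t_1,\dots,t_m))=\hat g(d(t_1),\dots,d(t_m))$ on $U^m$.*

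**Fact 2.** *Suppose $\mathcal P$ has a WNU pair, and let $V$ be finite. For each $X\subseteq V$ with $1\le|X|\le3$, let $\rho_X\subseteq\mathbb T^X$ be nonempty and preserved by $\mathcal P$. If $\rho_Y$ is the projection of $\rho_X$ whenever $Y\subseteq X$, then some $h:V\to\mathbb T$ satisfies $h|_X\in\rho_X$ for all $X$.*

Because literals are available, the obstruction in Fact 1 can be reduced to two types.

**Lemma 3.** *If $\mathcal P_j$ has no WNU pair, then there are distinct types $b_0,b_1$ such that, reading $b_i$ as $i$, the solution set of every satisfiable system of linear equations over $\mathbb Z_2$ is $j$-definable.*

*Proof.* Take $U$ and $d$ from Fact 1. Choose $b_0,b_1\in U$ with $d(b_0)\ne d(b_1)$ that differ in as few flags as possible. The set
$$\{b\in U\mid b_0\cap b_1\subseteq b\subseteq b_0\cup b_1\}$$
is preserved by $\mathcal P_j$, since it is obtained from $U$ by imposing literals. A third member would be strictly closer to each of $b_0,b_1$ than they are to each other. It would then have the same image under $d$ as both, which is impossible. So the set is $\{b_0,b_1\}$.

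Each $\hat g$ is additive and idempotent, so we may subtract a constant from $d$. Assume $d(b_0)=0$ and $d(b_1)=a\neq0$. For $g\in\mathcal P_j$, let $S$ be the set of positions $i$ such that $g$ returns $b_1$ on the tuple with $b_1$ at $i$ and $b_0$ elsewhere. By additivity,
$$d(g(b_{x_1},\dots,b_{x_m}))=\Big(\sum_{i\in S}x_i\Big)a .$$
Idempotence gives $S\ne\emptyset$. If $|S|\geq2$, then $2a\in\{0,a\}$, so $2a=0$, and idempotence makes $|S|$ odd.

In all cases, $g$ acts on $\{b_0,b_1\}$ as the sum modulo 2 of an odd number of its arguments. Such operations preserve the solution sets of linear systems, and (∗∗) applies. ∎

**Proposition 1.** *$\mathfrak S$ expresses parity iff $\mathcal P_k$ has no WNU pair, and $\mathfrak S$ is meet-closed iff $\cap\in\mathcal P_k$. The two conditions are decidable and exclude each other.*

*Proof.* Suppose there is no WNU pair. Lemma 3 gives a gadget for $x_1+x_2+x_3=0$. Its terminals are distinct. They have positive weight, as none takes its values independently of the other two. Delete the variables of weight zero and scale the weights to integers. Lemma 2(ii) then gives a data set expressing parity.

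Conversely, suppose $\mathfrak S$ expresses parity. By Lemma 2(i), the parity relation is $k$-definable. Each 4-ary $u\in\mathcal P_k$ thus restricts to a homomorphism $\mathbb Z_2^4\to\mathbb Z_2$. The WNU identities would give $u(1,1,1,1)=4\,u(1,0,0,0)=0$, contradicting idempotence.

The intersection of two models is a model, and its type assignment is the intersection of theirs. So $\cap\in\mathcal P_k$ implies that $\mathfrak S$ is meet-closed. If $\cap\notin\mathcal P_k$, some instance has two $k$-optimal solutions whose intersection costs more. This remains true after deleting the variables of weight zero and scaling, and Lemma 2(ii) transfers it to a data set. Moreover, $\cap\in\mathcal P_k$ yields a WNU pair, so the two conditions exclude each other.

It remains to decide whether a given $m$-ary $g$ belongs to $\mathcal P_k$. It fails to do so iff some instance $I$ has $h_1,\dots,h_m\in\mathrm{Opt}_k(I)$ with $g(h_1,\dots,h_m)\notin\mathrm{Opt}_k(I)$. Identify all variables $x$ with the same tuple $(h_1(x),\dots,h_m(x))$. By (∗), the result is still a counterexample, and it has at most $|\mathbb T|^m$ variables.

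There are finitely many choices of constraints and of $h_1,\dots,h_m$ on that many variables. For each choice, the weights that give a counterexample are described by a Boolean combination of linear inequalities, whose satisfiability over $\mathbb Q$ is decidable. We apply this test to all operations of arity at most 4. ∎

## 5 Data complexity

### 5.1 Schemas that do not express parity

For an instance $I$, consider the following polytope. A point $\lambda$ gives, for each set $X$ of one, two or three variables, a probability distribution $\lambda_X$ on the assignments $X\to\mathbb T$ that satisfy all constraints within $X$. For $Y\subseteq X$, the distribution $\lambda_Y$ must be the marginal of $\lambda_X$. The cost of $\lambda$ is
$$\sum_x w(x)\sum_{t\in\mathbb T}\lambda_x(t)\,\nu(t).$$
The least cost can be computed by solving $k$ successive linear programs of polynomial size.

**Proposition 2.** *If $\mathfrak S$ does not express parity, then the polytope is nonempty iff $I$ has a solution, and in that case the least costs coincide.*

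*Proof.* Every solution $h$ gives a point $\delta_h$ of the same cost. Conversely, suppose the polytope is nonempty. Its points of least cost form a convex set. By averaging, we can choose such a point $\lambda$ whose support contains the supports of all the others. Let $\rho_X$ be the support of $\lambda_X$.

We show that every $m$-ary $g\in\mathcal P_k$ preserves $\rho_X$. For a tuple $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_m)$ of assignments, write $\boldsymbol\sigma(x)=(\sigma_1(x),\dots,\sigma_m(x))$. Construct an instance $J$ as follows:

- its variables are the pairs $(x,\mathbf t)$ with $\mathbf t\in\rho_x^m$;
- $(x,\mathbf t)$ has weight $w(x)\prod_i\lambda_x(t_i)$ and carries the literals of $x$;
- for each edge $r(x,y)$ of $I$ and each $\boldsymbol\sigma\in\rho_{\{x,y\}}^m$, there is an $r$-edge from $(x,\boldsymbol\sigma(x))$ to $(y,\boldsymbol\sigma(y))$.

Let $s$ be a solution of $J$. Draw $\sigma_1,\dots,\sigma_m$ independently from $\lambda_X$, and let $\lambda^s_X$ be the distribution of the assignment $x\mapsto s(x,\boldsymbol\sigma(x))$ on $X$. These assignments satisfy the constraints within $X$, and the marginals agree. So $\lambda^s$ is a point of the polytope. By the choice of weights, its cost equals the cost of $s$.

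The maps $\pi_i(x,\mathbf t)=t_i$ are solutions of $J$ with $\lambda^{\pi_i}=\lambda$. Since $\lambda$ has least cost, they belong to $\mathrm{Opt}_k(J)$. Hence so does $s=g(\pi_1,\dots,\pi_m)$, and $\lambda^s$ has least cost too. The support of $\lambda^s_X$ is $g(\rho_X,\dots,\rho_X)$, and it is contained in $\rho_X$ by the choice of $\lambda$.

By Proposition 1 and Fact 2, some $h$ satisfies $h|_X\in\rho_X$ for all $X$. It is a solution of $I$. For small $\varepsilon>0$ we can write $\lambda=\varepsilon\delta_h+(1-\varepsilon)\lambda'$ with $\lambda'$ in the polytope. Neither $\delta_h$ nor $\lambda'$ costs less than $\lambda$, so both have the cost of $\lambda$. ∎

**Proposition 3.** *If $\mathfrak S$ does not express parity, then c-entailment and model checking are in P, and entailment of each fixed CQ is in coNP. If $\mathfrak S$ is meet-closed, the latter is in P. If it is not meet-closed, entailment of some fixed CQ is coNP-hard.*

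*Proof. Membership.* By Lemma 2(i) and Proposition 2, we can decide whether a model exists and compute the least profile in polynomial time. By Lemma 1, this solves model checking. If a model exists, an assertion is entailed iff adding its complement destroys all models or increases the least profile. To refute a CQ, we guess a CKR-model and evaluate the query in it.

If $\mathfrak S$ is meet-closed and a model exists, the entailed atoms form a CKR-model contained in all others. We compute it by c-entailment and evaluate the CQ there.

*Hardness.* Suppose $\mathfrak S$ is not meet-closed. Fix a data set with CKR-models $M_1,M_2$ whose intersection is not a CKR-model, and choose the pair with the smallest symmetric difference. Fix by assertions all atoms on which they agree, and call the resulting data set $\mathcal B$. Its CKR-models are the original CKR-models $M$ with $M_1\cap M_2\subseteq M\subseteq M_1\cup M_2$.

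Every such $M\neq M_2$ contains $M_1$. Indeed, $M$ is closer to $M_1$ than $M_2$ is, so $M'=M\cap M_1$ is a CKR-model. But $M'\cap M_2=M_1\cap M_2$ is not one, so minimality forces $M'=M_1$.

Neither of the type assignments of $M_1,M_2$ is contained in the other, since otherwise $M_1\cap M_2$ would have least profile. So there are concept atoms
$$\tau=\mathsf c{:}A(a)\in M_1\setminus M_2,\qquad \tau'=\mathsf c'{:}B(b)\in M_2\setminus M_1 .$$
Every CKR-model of $\mathcal B$ satisfies $\tau$ or $\tau'$.

Following [14,15], we reduce from the NP-complete problem 2+2-SAT. Its clauses have the form $p_1\vee p_2\vee\neg p_3\vee\neg p_4$, where each $p_i$ is a variable or a truth constant. With new role names $R_1,\dots,R_4$, the data set contains:

- a disjoint copy of $\mathcal B$ for each variable or constant $p$, with individuals $a_p,b_p$ in place of $a,b$;
- the negation of $\tau'$ in the copy for *true*, and the negation of $\tau$ in the copy for *false*;
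- for each clause, a new individual $e$ with $\mathsf c{:}R_i(e,b_{p_i})$ for $i=1,2$ and $\mathsf c{:}R_i(e,a_{p_i})$ for $i=3,4$.

The query is
$$\exists x\,y_1\dots y_4\ \bigwedge_{i=1}^4\mathsf c{:}R_i(x,y_i)\wedge\mathsf c'{:}B(y_1)\wedge\mathsf c'{:}B(y_2)\wedge\mathsf c{:}A(y_3)\wedge\mathsf c{:}A(y_4).$$
The new roles occur in no axiom, so the copies and the clause individuals are optimized independently.

Given a satisfying assignment, use $M_1$ for true values and $M_2$ for false ones, and interpret the $R_i$ as asserted. This yields a CKR-model without a match. If the formula is unsatisfiable, take any CKR-model and make $p$ true iff $\tau$ holds in its copy. Some clause is then false, and this clause gives a match. ∎

### 5.2 Schemas that express parity

Suppose $\mathfrak S$ expresses parity. By Proposition 1, there is a least $j$ such that $\mathcal P_j$ has no WNU pair. Since $\mathcal P_0$ has one, $j\geq1$, and $\mathcal P_{j-1}$ has a WNU pair $v,u$.

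Take $b_0,b_1$ from Lemma 3 and write them as $0,1$. The conclusion of that lemma is symmetric in the two types, so we may assume that some flag $\mathsf c{:}A$ lies in $b_1\setminus b_0$. All gadgets are scaled to integer weights. Let $\mathbf e=(0,\dots,0,1)\in\mathbb Z^j$.

The next lemma constructs a penalty for the value 1. Intuitively, this value makes two linear equations contradict each other at level $j$, while the WNU pair reconciles them at all more significant levels.

**Lemma 4.** *There are an instance $H$ with a variable $z$, a vector $\mu\in\mathbb N^j$ and an integer $\eta>0$ such that:*

(i) *every solution has $j$-cost at least $\mu$;*

(ii) *the least $j$-cost of a solution with $z=0$ is $\mu$;*

(iii) *the least $j$-cost of a solution with $z=1$ is $\mu+\eta\mathbf e$.*

*Proof.* Let $G_3$ and $G_4$ be gadgets that $j$-define the equations
$$x_1+x_2+x_3=z\qquad\text{and}\qquad y_1+y_2+y_3+y_4=z$$
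over $\mathbb Z_2$. Form their sum $H$ by identifying the two terminals $z$, and by identifying all seven other terminals to one variable $t$. Let $\mu$ be the sum of the least $j$-costs of $G_3$ and $G_4$. Then (i) holds, and (ii) follows by setting $t=z=0$.

A solution of $j$-cost $\mu$ is $j$-optimal on both gadgets. It therefore has $t\in\{0,1\}$ and $z=4t=0$. So every solution with $z=1$ has $j$-cost greater than $\mu$.

For $i=1,2,3$, choose $h_i\in\mathrm{Opt}_j(G_3)$ with $z=x_i=1$ and the other two terminals 0. These solutions also lie in $\mathrm{Opt}_{j-1}(G_3)$, and hence so does $v(h_1,h_2,h_3)$. By idempotence, this solution gives $z$ the value 1. By the WNU identities, it gives all of $x_1,x_2,x_3$ the type $v(1,0,0)$, which need not be 0 or 1.

In the same way, $u$ yields a member of $\mathrm{Opt}_{j-1}(G_4)$ with $z=1$ in which every $y_i$ has the type $u(1,0,0,0)$. As $v(1,0,0)=u(1,0,0,0)$, the two combine to a solution of $H$. It has $z=1$, and its cost agrees with $\mu$ in the first $j-1$ entries.

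The least $j$-cost with $z=1$ is greater than $\mu$ and at most the $j$-cost of this solution. It thus differs from $\mu$ only in the last entry, which proves (iii). ∎

**Lemma 5.** *Let $G$ be a gadget with integer weights that $j$-defines a relation $\rho$ over $\{0,1\}$, and let $z_1,\dots,z_n$ be some of its terminals. Obtain $G^+$ by multiplying the weights of $G$ by $n\eta+1$ and attaching a new copy of $H$ to each $z_i$, with $z$ identified with $z_i$. Then $G^+$ $j$-defines the set of tuples in $\rho$ that have the fewest ones among $z_1,\dots,z_n$.*

*Proof.* Let $\mu_G$ be the least $j$-cost of $G$, and put $\mu^+=(n\eta+1)\mu_G+n\mu$. Fix a tuple in $\rho$ with $s$ ones among the $z_i$. By Lemma 4(ii) and (iii), the least $j$-cost of a solution that extends it and is $j$-optimal on $G$ equals $\mu^++s\eta\mathbf e$.

Now take a solution that is not $j$-optimal on $G$. Every integer vector greater than $\mu_G$ is at least $\mu_G+\mathbf e$. By Lemma 4(i), the solution has $j$-cost at least $\mu^++(n\eta+1)\mathbf e$. As $s\leq n$ and $\rho$ is nonempty, it is not $j$-optimal. ∎

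**Proposition 4.** *If $\mathfrak S$ expresses parity, then the statements of case 3 of Theorem 1 hold.*

*Proof. Membership.* Each entry of a profile is at most linear in the number of individuals. As in [9], the least profile can thus be found within $\Theta^p_2$, for instance by $k$ binary searches with an NP oracle. One more oracle call decides whether a model with this profile refutes the assertion or CQ. Model checking is in coNP by Lemma 1.

*Defining clauses.* Let $\ell_1,\dots,\ell_r$ be propositional literals, written as $x$ or $x+1$ over $\mathbb Z_2$. Consider the linear system
$$z_S=1+\sum_{i\in S}\ell_i\qquad(\emptyset\neq S\subseteq\{1,\dots,r\}).$$
If all $\ell_i$ are 0, then $2^r-1$ of the $z_S$ equal 1. Otherwise exactly $2^{r-1}-1$ do. By Lemmas 3 and 5, the clause $\ell_1\vee\dots\vee\ell_r$ is $j$-definable.

Fix gadgets for the finitely many kinds of clauses with at most four literals. By (∗), every satisfiable conjunction $\psi$ of such clauses is $j$-defined by a sum $G_\psi$ of these gadgets, of linear size and total weight.

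Given variables $z_1,\dots,z_n$ of $\psi$, form $G_\psi^+$ as in Lemma 5 and raise all zero weights to 1. Call the result $I_\psi$. It has a solution, and
$$\mathrm{Opt}_k(I_\psi)\subseteq\mathrm{Opt}_j(I_\psi)\subseteq\mathrm{Opt}_j(G^+_\psi).$$
Hence every $k$-optimal solution gives a model of $\psi$ with the fewest true $z_i$, whatever happens at the levels after $j$. The weights are polynomially bounded, so $\mathcal A(I_\psi)$ can be constructed in polynomial time.

*Hardness of c-entailment.* Given 3CNFs $\varphi_1,\dots,\varphi_n$ over disjoint variables, it is $\Theta^p_2$-complete to decide whether an odd number of them are unsatisfiable [20]. Let $\psi$ consist of:

- the clauses $z_i\vee C$, for each $i$ and each clause $C$ of $\varphi_i$;
- clauses expressing $y_0=0$ and $y_i=y_{i-1}+z_i$ over $\mathbb Z_2$, for $i=1,\dots,n$.

This formula is satisfiable. In a model with the fewest true $z_i$, the variable $z_i$ is true iff $\varphi_i$ is unsatisfiable. Let $a$ be a copy of $y_n$ in $\mathcal A(I_\psi)$. By Lemma 2(ii), $a$ has type $b_1$ in every CKR-model if the number of unsatisfiable formulas is odd, and type $b_0$ in every CKR-model otherwise. So $\mathsf c{:}A(a)$ is entailed iff this number is odd.

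*Hardness of model checking.* Given a 3CNF $\varphi$, let $\psi$ contain $z_1\vee C$ for each clause $C$ of $\varphi$, and $\neg z_1\vee\neg x$ for each variable $x$ of $\varphi$. Then $\psi$ has exactly one model $\sigma$ with $z_1=1$. It has a model with $z_1=0$ iff $\varphi$ is satisfiable.

Form $I_\psi$ with $n=1$, and let $h$ have least cost among the solutions that extend $\sigma$. Such solutions exist by Lemma 4(iii). We can compute $h$ in polynomial time, because the remaining variables split into independent parts of constant size once $\sigma$ is fixed.

If $\varphi$ is unsatisfiable, all $k$-optimal solutions extend $\sigma$, so $h$ is $k$-optimal. If $\varphi$ is satisfiable, none of them extends $\sigma$. Let $\mathfrak I$ be the model of $\mathcal A(I_\psi)$ that gives all copies of $x$ the type $h(x)$ and interprets the roles by their closure. Then $\langle\mathfrak I,\mathit{viol}(\mathfrak I)\rangle$ is a CKR-model iff $\varphi$ is unsatisfiable. ∎

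Propositions 1, 3 and 4 together prove Theorem 1.

## 6 Consequences for the datalog translation

### 6.1 When weak constraints are needed

Fix a schema and a CQ. Encode data sets over their names as facts, listing the individuals and marking those that occur in the query. A *normal rewriting* is a fixed datalog program with negation, without disjunction or weak constraints, that cautiously entails a goal atom exactly when the CQ is entailed.

**Corollary 1.** *In cases 1 and 2 of Theorem 1, every CQ has a normal rewriting. In case 3, some atomic query has none, unless NP = coNP.*

*Proof.* Under cautious answer set semantics, such programs express exactly the isomorphism-invariant coNP properties of finite structures [16]. Now apply Theorem 1 and $\mathrm{NP}\subseteq\Theta^p_2$. ∎

### 6.2 Inherited assertions

In [9], an assertion in the module of $\mathsf c'$ holds in every $\mathsf c\preceq\mathsf c'$. It then abbreviates a set of local assertions, so all our upper bounds remain valid. For the lower bounds we use the $\prec$-minimal contexts, where the two conventions agree.

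**Corollary 2.** *Suppose that assertions are inherited, that eval axioms occur only in minimal contexts and refer only to minimal contexts, and that queries mention only minimal contexts. Then the decidable classification of Theorem 1 holds for c-entailment and CQ entailment, with Definition 1 applied to the restrictions of CKR-models to the minimal contexts.*

*Proof.* No axiom connects the interpretation of a non-minimal context with that of another context, and profiles are additive. Existence of a model is a Horn satisfiability test. If a model exists, the restrictions of the CKR-models are exactly the models of the minimal contexts that have least profile there.

Sections 4 and 5 therefore apply with only the flags and roles of the minimal contexts. For membership, copy each assertion to the minimal contexts below it. For hardness, place assertions only in minimal contexts. The other contexts then receive none, and they have models because $\mathbb T\ne\emptyset$. ∎

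We remark that the restriction on queries cannot be dropped, unless NP = coNP. Take $\mathsf c_0\prec\mathsf c_1\prec\mathsf c_2$ with the following modules:

- $\mathsf c_2$ contains $\mathrm D(\top\sqsubseteq C_i)$ for $i=0,\dots,3$;
- $\mathsf c_1$ makes the $C_i$ pairwise disjoint, and contains $C_0\sqsubseteq\forall R.C_0$ as well as $\exists R.C_i\sqsubseteq K_i$ and $K_i\sqcap C_i\sqsubseteq\bot$ for $i=1,2,3$;
- $\mathsf c_0$ contains $\top\sqsubseteq C_0$.

If inherited data has a model, its interpretation at $\mathsf c_0$ can also be used at $\mathsf c_1$. It makes three exceptions per individual there, which is the minimum. So the optimal interpretations at $\mathsf c_1$ are the models of that context that put every individual in some $C_i$, and entailment at $\mathsf c_1$ is in coNP.

For a connected graph given by symmetric $R$-assertions at $\mathsf c_1$, the assertion $\mathsf c_1{:}C_0(a)$ is entailed iff the graph is not 3-colourable. Entailment of assertions at $\mathsf c_1$ is thus coNP-complete.
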